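\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Remark}{Remark}
\newtheorem{Problem}{Problem}
\newtheorem{Assumption}{Assumption}

\begin{document}

\title{Decentralized Goal Assignment and Collision Avoidance via Dilated Goals: A Counterexample and a Corrected Switching Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the problem of steering interchangeable planar robots to a set of goals when they communicate only at short range. Panagou, Turpin and Kumar state that their switching between a goal assignment policy and a collision avoidance policy is collision-free and almost globally asymptotically stable. We show that this statement is false as written: two robots collide from an open set of initial positions. We then keep their assignment policy, replace the avoidance policy and its trigger, and give an elementary proof of both conclusions for the corrected logic. Safety and convergence hold whenever the starts and goals lie in a known disc, and the starts, as well as the goals, are pairwise at least the safety distance apart. Lyapunov stability holds if the separation of the goals is strict. The proof rests on one quantity, the distance to a dilated copy of the goals. The corrected logic uses one timer per robot and shared design constants, and it needs free space outside the disc.
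\end{abstract}

\section{Introduction}
When robots are interchangeable, the choice of goals can do much of the work of collision avoidance. Turpin, Michael and Kumar \cite{CAPT} showed that the assignment minimizing the sum of squared distances yields safe straight-line motions, provided that the starts and the goals are sufficiently separated. The decentralized version of their method swaps goals locally and loses this guarantee.

Centralized planners can handle robots that are packed as tightly as their size allows \cite{Halperin,Farhana}. In the decentralized setting, Smith and Bullo \cite{SmithBullo} treat point robots, while Dergachev and Yakovlev \cite{Dergachev} establish completeness under the assumption that the robots avoid collisions and make progress between goal updates.

The work closest to ours is that of Panagou, Turpin and Kumar \cite{PTK}, who switch between an Optimal Goal Assignment (OGA) policy and a Collision Avoidance (CA) policy. Their main result \cite[Theorem~7]{PTK} asserts that, under their switching logic $\Sigma^\star$, the trajectories are (i) collision-free and (ii) almost globally asymptotically stable with respect to the assigned goals.\footnote{We refer throughout to the extended version of \cite{PTK}, whose CA policy is based on vector fields. The version of February 2014 has a different avoidance policy, which is not examined here.} Their argument draws on barrier functions, Nagumo's theorem, two stability theorems for multiple Lyapunov functions, a criterion for Zeno points, and a separate convergence theorem for the avoidance vector field. We know of no other argument for this statement.

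\subsection{Overview and Contributions}
Our aim is a short proof of (i) and (ii). \emph{For $\Sigma^\star$ itself no proof exists, because the statement is false.} We prove the following instead.

\textit{Contribution 1:} The results on the OGA policy alone \cite[Theorems~3--6]{PTK}, which disregard collisions, are true. Theorem~\ref{thm:oga} proves them together for any number of agents and any positive gains. It also gives an exponential rate and shows that the total number of switches is finite.

\textit{Contribution 2:} Theorem~\ref{thm:counter} gives an open set of two-agent initial conditions that collide under $\Sigma^\star$.

\textit{Contribution 3:} Theorem~\ref{thm:main} proves (i) and (ii) for a corrected logic $\Sigma^\circ$. The dynamics, the communication range, the OGA policy and the required separation are those of \cite{PTK}. Convergence holds from every safe initial configuration in the workspace disc, with no exceptional set. Stability holds when the goals are strictly more than the safety distance apart. The price is that $\Sigma^\circ$ uses timers and shared constants, and that it takes the agents outside the workspace.

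The idea is that the optimal assignment does not change when the goals are dilated. If every agent takes the \emph{position of its goal as its velocity}, neighbors move apart, while the team stays within a fixed distance of a growing copy of the goals. Once that copy is large enough, the straight paths to the true goals are safe.

Several ingredients are known. The decrease of the cost at switches is observed in \cite{PTK}. The exchange inequality in Lemma~\ref{lem:decision} is from \cite{CAPT}, and the expansion it implies is the basic property of monotone maps \cite{Minty}. The scale invariance of the assignment is used in \cite{AgarwalAkella}. Spreading discs out before rearranging them is folklore in centralized planning, and \cite{Halperin} routes them through a translated copy of the goals. Alerting robots by visiting them is the mechanism of freeze-tag \cite{Freeze}, and a common tour compensates for short-range communication in \cite{SmithBullo}. Our timers follow the standard max-consensus rule.

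Sections~\ref{sec:problem} and~\ref{sec:notions} fix the model and the terminology. Section~\ref{sec:oga} treats the OGA policy. Section~\ref{sec:ca} contains the counterexample and the corrected theorem, and Section~\ref{sec:end} concludes. No proof relies on a cited result.

\section{Problem Formulation}\label{sec:problem}
We use the model of \cite{PTK}. There are $N\ge2$ agents in the obstacle-free plane, with dynamics $\dot{\bm r}_i=\bm u_i$, and $N$ goals whose smallest pairwise distance is $\delta>0$. Agent $i$ holds one goal $\bm g_i$, and different agents hold different goals. The initial assignment is arbitrary. We stack these vectors into $\bm r,\bm g\in\mathbb R^{2N}$, identify an assignment with its vector $\bm g$, and write
\begin{gather*}
\bm r_{ij}=\bm r_i-\bm r_j,\qquad \bm g_{ij}=\bm g_i-\bm g_j,\\
d_{ij}=\|\bm r_{ij}\|,\qquad V=\|\bm r-\bm g\|^2 .
\end{gather*}

A trajectory is \emph{collision-free} if $d_{ij}(t)\ge d_s$ for all $i\ne j$ and all $t$, where $d_s>0$ is the safety distance. Agents $i,j$ are \emph{linked} if $d_{ij}\le R_c$, where $R_c>d_s$. A \emph{group} is a connected component of the graph of links, and its members share information instantaneously. A \emph{meeting} occurs when a pair becomes linked, or is linked at the initial time.

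In a \emph{decision}, a group redistributes its goals among its members so as to minimize $V$, keeping the current assignment if that is already minimal. A decision that changes $\bm g$ is a \emph{switch}.

\begin{lemma}\label{lem:decision}
(a) A switch strictly increases $\langle\bm r,\bm g\rangle$, and strictly decreases $\|\bm r-s\bm g\|$ for every $s>0$.
(b) After a decision, $\langle\bm r_{ij},\bm g_{ij}\rangle\ge0$ for all $i,j$ in the deciding group.
\end{lemma}
\begin{IEEEproof}
We have $\|\bm r-s\bm g\|^2=\|\bm r\|^2-2s\langle\bm r,\bm g\rangle+s^2\|\bm g\|^2$, and $\|\bm g\|$ is the same for all assignments. This gives (a). Exchanging the goals of $i$ and $j$ changes $V$ by $2\langle\bm r_{ij},\bm g_{ij}\rangle$, which gives (b).
\end{IEEEproof}

\vspace{1mm}
For collision avoidance, \cite{PTK} places the agents in a circular workspace of radius $R_0>R_c$. We take its center as the origin and denote the closed disc by $\mathcal D$.

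\begin{Assumption}\label{as:main}
The initial positions and the goals lie in $\mathcal D$, the initial distances satisfy $d_{ij}\ge d_s$, and $\delta\ge d_s$.
\end{Assumption}

\section{Notions from Switched Systems Theory}\label{sec:notions}
Only definitions are needed. A trajectory \emph{converges} if $\bm g(t)$ is eventually constant and $\bm r(t)-\bm g(t)\to\bm 0$. The system is \emph{stable} if for every $\varepsilon>0$ there is $\eta>0$ such that $\|\bm r(0)-\bm g(0)\|<\eta$ implies $\|\bm r(t)-\bm g(0)\|<\varepsilon$ for all $t\ge0$. It is \emph{globally asymptotically stable} (GAS) on a set of initial conditions if it is stable and all trajectories from that set converge.

A trajectory is \emph{Zeno} if infinitely many discrete events occur in bounded time. For a fixed assignment and fixed control laws, the trajectories in Theorems~\ref{thm:oga} and~\ref{thm:main} are piecewise analytic, so they have finitely many meetings in bounded time. Meetings without a switch therefore need no separate treatment.

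\section{The Optimal Goal Assignment Policy}\label{sec:oga}
Under the OGA policy of \cite{PTK}, each meeting triggers a decision by the group in which it occurs, and
\begin{equation}\label{eq:oga}
\bm u_i=-\lambda_i(\bm r_i-\bm g_i),\qquad \lambda_i\ge\lambda>0 .
\end{equation}

\begin{Problem}
Show that the OGA policy is GAS and not Zeno, with collisions disregarded.
\end{Problem}

\begin{theorem}\label{thm:oga}
Under the OGA policy, from any initial condition, there are finitely many switches and $V(t)\le e^{-2\lambda t}V(0)$. No switch occurs once $V<\delta^2/4$. In particular, the system is GAS on $\mathbb R^{2N}$ and has no Zeno trajectories.
\end{theorem}
\begin{IEEEproof}
Between switches $\dot V\le-2\lambda V$, and each switch lowers $V$. This gives the bound. If $V<\delta^2/4$, every agent already holds its nearest goal, so no switch is possible. Hence all switches occur in a bounded interval.

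Suppose that there are infinitely many, at times tending to $t^*$. The speeds are bounded, so $\bm r(t)$ tends to some $\bm r^*$. Let $\mathcal K$ be the set of assignments selected infinitely often, and put $\langle\bm x,\bm y\rangle_\Lambda=\sum_i\lambda_i\langle\bm x_i,\bm y_i\rangle$. Choose $\bm a\in\mathcal K$ minimizing $\|\bm r^*-\bm a\|_\Lambda$, and let $\Delta=\|\bm r-\bm a\|^2-V$. Close to $t^*$ only assignments in $\mathcal K$ are active. While $\bm b\ne\bm a$ is active,
\begin{align*}
\dot\Delta&=2\langle\bm b-\bm a,\bm b-\bm r\rangle_\Lambda\\
&=\|\bm b-\bm a\|_\Lambda^2+\|\bm r-\bm b\|_\Lambda^2-\|\bm r-\bm a\|_\Lambda^2,
\end{align*}
which is positive close to $t^*$ by the choice of $\bm a$. Also, $\Delta$ vanishes while $\bm a$ is active and jumps up at every switch. So once $\bm a$ is abandoned close to $t^*$, $\Delta$ stays positive and $\bm a$ is never selected again. This contradicts $\bm a\in\mathcal K$.
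\end{IEEEproof}

\section{Collision Avoidance Policy}\label{sec:ca}

\subsection{Detecting Conflicts}
We first recall the logic $\Sigma^\star$ of \cite[Section~V]{PTK} in the case of two agents. Its CA policy moves agent $i$ along
\begin{equation}\label{eq:field}
\mathbf F_i=(1-\sigma)\frac{\bm g_i-\bm r_i}{\|\bm g_i-\bm r_i\|}+\sigma\frac{\bm r_{ij}}{d_{ij}} .
\end{equation}
Here $\sigma\in[0,1]$ is a function of $d_{ij}$ that equals $1$ for $d_{ij}\le R_s$ and $0$ for $d_{ij}\ge R_c$, where $d_s<R_s<R_c$. Let $\theta_i$ and $\phi_i$ be the polar angles of \eqref{eq:oga} and \eqref{eq:field}. At a meeting, agent $i$ keeps the law \eqref{eq:oga} if
\begin{equation*}
\mathcal R_i=\cos\theta_i\cos\phi_i>0,
\end{equation*}
and otherwise turns to the CA policy. A hysteresis rule holds this choice until the link breaks.

\begin{Problem}
Determine whether $\Sigma^\star$ is collision-free.
\end{Problem}

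\begin{theorem}\label{thm:counter}
For all $0<d_s<R_s<R_c<R_0$ there are two goals in $\mathcal D$ with $\delta>d_s$, and a nonempty open set of safe initial positions in $\mathcal D$, from which two agents with equal gains collide under $\Sigma^\star$.
\end{theorem}
\begin{IEEEproof}
Put $\ell=2R_c$, and choose $\delta\in(d_s,R_s)$ so close to $d_s$ that $\delta\ell/\sqrt{\delta^2+\ell^2}<d_s$. Let $\lambda_1=\lambda_2=\lambda$ and
\begin{equation*}
\bm g_1=-\bm g_2=(\delta/2,0),\qquad \bm r_1(0)=-\bm r_2(0)=(0,\ell/2).
\end{equation*}
Under \eqref{eq:oga} we have $\bm r_{12}=((1-\mu)\delta,\mu\ell)$ with $\mu=e^{-\lambda t}$. This point runs along the segment from $(0,\ell)$ to $(\delta,0)$. At some finite time $t^*$ it reaches the point of the segment nearest the origin, where $d_{12}=\delta\ell/\sqrt{\delta^2+\ell^2}<d_s$.

It remains to check that $\Sigma^\star$ does not intervene. The agents start unlinked. For $t>0$ we have $\langle\bm r_{12},\bm g_{12}\rangle=(1-\mu)\delta^2>0$, so they do not swap goals. The first components of $\bm g_1-\bm r_1$ and $\bm r_{12}$ are positive, hence so is that of $\mathbf F_1$, and $\mathcal R_1>0$. For agent $2$ all three signs are reversed, so $\mathcal R_2>0$. Both agents therefore keep \eqref{eq:oga} and collide.

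Finally, choose $t'>0$ with $d_{12}>R_c$ on $[0,t']$. The sign conditions above are strict on the compact interval $[t',t^*]$. All of these inequalities, and the collision, thus persist under small changes of the initial positions.
\end{IEEEproof}

\vspace{1mm}
The gap in \cite{PTK} is that the safety of \eqref{eq:oga} is argued under a barrier inequality, whereas $\Sigma^\star$ tests the different condition $\mathcal R_i>0$. For the experimental values $d_s=0.7$, $R_s=0.9$, $R_c=1.1$ of \cite{PTK}, the same argument works with $\delta=0.8$ and $\ell=1.2$. At $\mu=1/4$ it gives $d_{12}^2=0.45<0.49=d_s^2$.

\begin{Remark}
The obvious amendments do not help.
\begin{itemize}
\item If the hysteresis is dropped, the collision remains, since $\mathcal R_i>0$ for all $t>0$.
\item If $\mathcal R_i$ is replaced by $\cos(\theta_i-\phi_i)$, the collision remains, since $\sigma=0$ and $\phi_i=\theta_i$ at the meeting.
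\item If both changes are made, then $\langle\bm u_i,\bm r_{ij}\rangle\ge0$ in either mode whenever $d_{12}\le R_s$, the CA speed being nonnegative. Thus $d_{12}\ge R_s>\delta$ forever, and convergence fails on an open set.
\end{itemize}
\end{Remark}

\subsection{Resolving Conflicts}
We now define the corrected logic $\Sigma^\circ$. Fix $T>0$ with
\begin{equation}\label{eq:T}
2R_0\sqrt N\,e^{-\lambda T}<d_s/2 .
\end{equation}
Fix a piecewise linear path $\bm\gamma:[0,T]\to\mathbb R^2$ with $\bm\gamma(0)=\bm 0$ that passes within $d_s/2$ of every point of the disc $2\mathcal D$. Let $v\ge R_0$ be a bound on its speed, and put
\begin{gather*}
\rho=\sqrt N\,(R_0+4Tv)+3Tv,\\
K=1+2\rho/d_s,\qquad \lambda_0=v/(KR_0+\rho).
\end{gather*}
These choices depend only on $N$, $R_0$, $d_s$ and $\lambda$.

Each agent has a timer $\tau_i$, which is initially off ($\tau_i=-\infty$) and runs at unit rate once started. The following rules are applied in order.
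\begin{enumerate}
\item[($R_1$)] If $\tau_i$ is off and $d_{ij}\le d_s$ for some $j\ne i$, then $\tau_i$ starts from $0$. We call this a \emph{conflict}.
\item[($R_2$)] At all times, the members of a group adopt the largest of their timer values.
\item[($R_3$)] A group takes a decision at each of its meetings, and also when its timer reaches $2T$.
\end{enumerate}
An agent whose timer is off uses \eqref{eq:oga}. Otherwise it uses
\begin{equation}\label{eq:ca}
\bm u_i=\begin{cases}
\bm 0, & 0\le\tau_i<T,\\
\dot{\bm\gamma}(\tau_i-T), & T\le\tau_i<2T,\\
\bm g_i, & 2T\le\tau_i<4T+K,\\
-\lambda_0(\bm r_i-\bm g_i), & \tau_i\ge4T+K.
\end{cases}
\end{equation}
We call the four stages \emph{halt}, \emph{sweep}, \emph{expansion} and \emph{return}. The first three form the new CA policy. The return is the OGA policy again, with a common gain. The halt and the sweep serve only to spread the news of a conflict, and the expansion brings the team into the following safe region.

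\begin{lemma}\label{lem:safe}
Let $\delta\ge d_s$, and suppose that for some $s\ge1$
\begin{equation}\label{eq:cone}
\|\bm r_i-s\bm g_i\|\le(s-1)d_s/2\quad\text{for all } i.
\end{equation}
Then $d_{ij}\ge d_s$ for all $i\ne j$, and no decision is a switch.
\end{lemma}
\begin{IEEEproof}
The points $s\bm g_i$ are at least $sd_s$ apart, so $d_{ij}\ge sd_s-(s-1)d_s=d_s$. Among these points, $s\bm g_i$ is the nearest to $\bm r_i$. Hence no reassignment lowers $\|\bm r-s\bm g\|$, and Lemma~\ref{lem:decision}(a) excludes a switch.
\end{IEEEproof}

\subsection{Ensuring both Stability and Safety}

\begin{Problem}
Show that $\Sigma^\circ$ has the two properties claimed for $\Sigma^\star$.
\end{Problem}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{as:main} hold, let all timers start off, and let the agents be free to move in the whole plane. Then every trajectory under $\Sigma^\circ$ is defined for all time, is not Zeno, and (i) is collision-free and (ii) converges. If $\delta>d_s$, the system is also stable, hence GAS on the set of initial conditions allowed by Assumption~\ref{as:main}.
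\end{theorem}

\begin{IEEEproof}
If no conflict occurs, all distances exceed $d_s$ and Theorem~\ref{thm:oga} applies. This is the case when $\|\bm r(0)-\bm g(0)\|<(\delta-d_s)/2$: the OGA policy then makes no switch, does not increase $\|\bm r-\bm g\|$, and so keeps $d_{ij}>d_s$. This proves stability for $\delta>d_s$.

Otherwise, measure time from the first conflict, and put $t_1=4T+K$. Then $\tau_i\le t$ for all $i$, with equality for an agent $i_0$ in that conflict. An agent stays in $\mathcal D$ while its timer is off, because it moves straight toward points of this convex set.

\emph{Step 1: There is no Zeno behavior.}
For a running timer, $t-\tau_i$ never increases and equals one of at most $N$ conflict times. So there are finitely many timer jumps and changes of stage. Between them, the agents with a given timer value are linked to no others, and we may treat them as a separate team. In the halt and the sweep this team moves rigidly and has no meetings. With timers off, and in the return, Theorem~\ref{thm:oga} applies to it. In the expansion, fix an assignment $\bm a$ of the team. The function $\langle\bm r,\bm g-\bm a\rangle$ has derivative $\langle\bm g,\bm g-\bm a\rangle=\frac12\|\bm g-\bm a\|^2$, jumps up at every switch by Lemma~\ref{lem:decision}(a), and vanishes while $\bm a$ is active. Hence no assignment recurs.

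\emph{Step 2: There is no collision up to time $t_1$.}
A pair with $d_{ij}\le d_s$ is linked and has a common running timer. It suffices to show that such a pair does not get closer. In the halt and the sweep, $\bm u_i=\bm u_j$. In the expansion,
\begin{equation*}
\frac{d}{dt}d_{ij}^2=2\langle\bm r_{ij},\bm g_{ij}\rangle,\qquad
\frac{d}{dt}\langle\bm r_{ij},\bm g_{ij}\rangle=\|\bm g_{ij}\|^2 .
\end{equation*}
By ($R_3$), the pair took part in a decision when it became linked or entered the expansion, whichever was later. Every decision since then that involved one of the two involved both. Lemma~\ref{lem:decision}(b) and the second identity give $\langle\bm r_{ij},\bm g_{ij}\rangle\ge0$, as required.

\emph{Step 3: All timers are running by time $2T$.}
The part of $V$ due to agents with timers off is at most $4NR_0^2e^{-2\lambda t}$, since it decays at rate at least $2\lambda$ and can only jump down. Suppose that $\tau_j$ is still off at time $2T$. By \eqref{eq:T}, throughout $[T,2T]$ agent $j$ is at distance less than $d_s/2$ from a goal. The open discs of this radius about the goals are disjoint, so it is always the same goal. Agent $i_0$ starts its sweep in $\mathcal D$, and so passes within $d_s/2$ of that goal during $[T,2T]$. It is then linked to $j$, contradicting ($R_2$). Thus
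\begin{equation}\label{eq:sync}
t-2T\le\tau_i\le t\quad\text{for all $i$ and all } t\ge2T .
\end{equation}

\emph{Step 4: The team reaches the safe region.}
Speeds in the first three stages are at most $v$, so $\|\bm r(4T)\|\le\sqrt N(R_0+4Tv)$. By \eqref{eq:sync}, $\dot{\bm r}=\bm g$ on $[4T,t_1)$. The quantity $\|\bm r-(t-4T)\bm g\|$ is therefore constant between switches, and by Lemma~\ref{lem:decision}(a) it does not increase at them. Hence
\begin{equation}\label{eq:key}
\|\bm r(t_1)-K\bm g(t_1)\|\le\|\bm r(4T)\|\le\rho-3Tv .
\end{equation}

\emph{Step 5: The team stays in the safe region and converges.}
For $s=K$, condition \eqref{eq:cone} reads $\|\bm r_i-K\bm g_i\|\le\rho$. While it holds there is no switch, by Lemma~\ref{lem:safe}, and all speeds are at most $v$, by the choice of $\lambda_0$. By \eqref{eq:key} it therefore holds from $t_1$ to $t_2=t_1+2T$. By \eqref{eq:sync}, all agents are in the return from $t_2$ on. Put $\mu=e^{-\lambda_0(t-t_2)}$ and $s=1+\mu(K-1)$. As long as there is no switch,
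\begin{equation*}
\|\bm r_i(t)-s\bm g_i\|=\mu\|\bm r_i(t_2)-K\bm g_i\|\le\mu\rho=(s-1)d_s/2 .
\end{equation*}
Lemma~\ref{lem:safe} now excludes switches and collisions for all $t\ge t_1$. Since $s\to1$, we obtain $\bm r(t)\to\bm g$.
\end{IEEEproof}

\begin{Remark}
If the starts, and likewise the goals, are at least $d'$ apart for some $d'\in(d_s,R_c)$, then running $\Sigma^\circ$ with $d'$ in place of $d_s$ keeps all distances strictly above $d_s$.
\end{Remark}

\subsection{Comparison with Earlier Work}
As in \cite{PTK}, an agent knows only its own position and goal and what its group tells it. No global clock is used, and the network need never be connected. If the OGA trajectory keeps all distances above $d_s$, then $\Sigma^\circ$ leaves it unchanged.

There are two costs. First, the agents carry timers and share the path $\bm\gamma$ and the constants $T$, $K$, $\lambda_0$. An upper bound on $N$ is enough to choose these, and comparing areas gives $N\le(1+2R_0/d_s)^2$ under Assumption~\ref{as:main}. Second, one conflict sends the whole team on a long detour outside $\mathcal D$. Confinement to $\mathcal D$ is not among the conclusions of \cite[Theorem~7]{PTK}, but the design in \cite{PTK} aims at it, and we do not achieve it.

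\begin{Remark}
No policy achieves confinement in all cases covered by Assumption~\ref{as:main}. Place $N\ge7$ agents at the vertices of a regular polygon inscribed in $\mathcal D$, and let $d_s$ be its side. Near this configuration, the distance between consecutive agents increases strictly with each of their radii and with the angle between them. Safety inside $\mathcal D$ forces every such angle to be at least $2\pi/N$. All angles then equal $2\pi/N$ and all radii equal $R_0$, so the polygon can only rotate. It cannot reach goals placed at the center and at $N-1$ of the vertices.
\end{Remark}

\section{Concluding Remarks}\label{sec:end}
The assignment policy of \cite{PTK} converges exponentially after finitely many switches, but the accompanying switching logic does not prevent collisions. With a different avoidance policy, and with free space around a known workspace, safety and convergence follow from the invariance of the optimal assignment under dilation of the goals. That policy was chosen for the brevity of its proof, and its detours make it impractical as it stands. We leave open whether the same guarantees can be obtained without timers, or with detours confined to the neighborhood of a conflict.

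\begin{thebibliography}{9}

\bibitem{CAPT}
M.~Turpin, N.~Michael, and V.~Kumar, ``CAPT: Concurrent assignment and planning of trajectories for multiple robots,'' \emph{Int. J. Robotics Research}, vol.~33, no.~1, pp.~98--112, 2014.

\bibitem{Halperin}
D.~Halperin, M.~van Kreveld, G.~Miglioli-Levy, and M.~Sharir, ``Space-aware reconfiguration,'' arXiv:2006.04402, 2020.

\bibitem{Farhana}
T.~Farhana, O.~Filtser, and S.~Goldshtein, ``Unlabeled multi-robot motion planning with improved separation trade-offs,'' arXiv:2603.19502, 2026.

\bibitem{SmithBullo}
S.~L. Smith and F.~Bullo, ``Target assignment for robotic networks: Asymptotic performance under limited communication,'' arXiv:cs/0703067, 2007.

\bibitem{Dergachev}
S.~Dergachev and K.~Yakovlev, ``Decentralized unlabeled multi-agent navigation in continuous space,'' arXiv:2412.20233, 2024.

\bibitem{PTK}
D.~Panagou, M.~Turpin, and V.~Kumar, ``Decentralized goal assignment and safe trajectory generation in multi-robot networks via multiple Lyapunov functions,'' arXiv:1402.3735, extended version.

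\bibitem{Minty}
G.~J. Minty, ``Monotone (nonlinear) operators in Hilbert space,'' \emph{Duke Math. J.}, vol.~29, pp.~341--346, 1962.

\bibitem{AgarwalAkella}
S.~Agarwal and S.~Akella, ``Simultaneous optimization of assignments and goal formations for multiple robots,'' in \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2018.

\bibitem{Freeze}
E.~M. Arkin, M.~A. Bender, S.~P. Fekete, J.~S.~B. Mitchell, and M.~Skutella, ``The freeze-tag problem: How to wake up a swarm of robots,'' \emph{Algorithmica}, vol.~46, pp.~193--221, 2006.

\end{thebibliography}

\end{document}
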